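# Overshooting lets a gradient-informed coordinate search learn curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-informed generating set search rotates its stencil towards the singular vectors of earlier simplex gradients. These vectors approximate Hessian eigenvectors if the gradients are sampled isotropically, but a descent method need not sample that way. We study a search that picks stencil directions at random and takes $\omega$ times the line-minimizing step. On strictly convex quadratics in $n$ variables there is a threshold at $\omega=2-2/n$. Above it, the only stencils reproduced by their own nonsingular stationary gradient covariance are Hessian eigenbases. For $n\ge3$, arbitrarily ill-conditioned stencils of this kind occur just below it.

Above the threshold we prove convergence of a monotone method that absorbs one simplex gradient per rotation and resets its singular values from second differences. With $\omega=2-1/n$, it minimizes a quadratic of condition number $\kappa$ to relative accuracy $\varepsilon$ in $O(n^8\ln n\,(1+\ln\kappa)+n^2\ln(1/\varepsilon))$ expected evaluations. A safeguarded version keeps the logarithmic dependence on conditioning for self-concordant functions and, through a barrier, solves bound-constrained convex quadratic problems. Function values are assumed exact throughout.

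**Keywords** derivative-free optimization · generating set search · simplex gradients · over-relaxation · self-concordance

## 1 Introduction

Directional direct search is valued for its simplicity and robustness [10], but it is slow in narrow valleys. With a fixed stencil, the evaluation bounds for strongly convex problems grow polynomially with the condition number [8, 11]. The usual remedy is to turn the stencil as the search proceeds.

Dedoncker, Desmet and Naets [7] proposed an economical way to do this. Their gradient-informed generating set search (GIGS) stores simplex gradients as the columns of a matrix $G$ and polls along its left singular vectors. They prove first-order convergence and observe acceleration in experiments. They also note that isotropic samples around a critical point with Hessian $H$ give $GG^T\propto H^2$, so that the stencil would align with the eigenvectors of $H$.

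The samples, however, are produced by the stencil they are meant to correct. In the plane, an exact line search along one axis leaves the gradient parallel to the other. The matrix $GG^T$ is then diagonal in the current stencil, however poor that stencil is. This raises the question of whether a descent method can learn curvature from its own gradient samples at all.

We show that it can, provided it overshoots. Let each step be $\omega$ times the line-minimizing step along a random stencil direction.

- For quadratics and $\omega>2-2/n$, every stencil that confirms itself is an eigenbasis of $H$. The threshold cannot be lowered (Theorem 1).
- For every $\omega\in(2-2/n,2)$, a rotation rule of GIGS type converges from every starting point on every strictly convex quadratic. The expected cost is polynomial in $n$ and in the reciprocal distance of $\omega$ to the ends of this interval, and linear in $\ln\kappa$ and $\ln(1/\varepsilon)$ (Theorem 2).
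- With safeguards, the method satisfies a global bound of the same type on self-concordant functions (Theorem 3). This covers convex quadratics with active bounds (Corollary 1).

The method is not GIGS as published. It polls in random order, takes over-relaxed parabolic steps, and replaces the stored singular values by measured ones. It keeps the defining feature of GIGS: all information on the coupling between directions comes from outer products of single gradients. It forms no mixed differences or secant pairs, and it ignores where a gradient was sampled.

Earlier analyses of learned directions rely on explicit curvature estimates [3, 9, 12, 18] or on conjugacy constructions [15]. Quadratic interpolation also minimizes a quadratic with $O(n^2)$ values, so our bounds are not new oracle complexities. To our knowledge, they are the first bounds logarithmic in $\kappa$ for a monotone search steered by gradient outer products. Preconditioning by gradient statistics has been studied for first-order methods with prescribed step sizes [5, 6, 13].

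Several ingredients have precedents. The determinant that measures stencil quality goes back to Powell [15], and the trace–determinant function in Lemma 2 to Byrd and Nocedal [4]. Second-moment recursions like (3) are used for the Kaczmarz method in [1]. Steps with $\omega=2$ are studied for steepest descent in [16] and for the Kaczmarz method in [17]. The main new ingredient is the covariance inequality of Lemma 1.

Section 2 describes the search, and Section 3 classifies its self-confirming stencils. Section 4 presents the algorithms. The convergence results are stated in Section 5 and proved in Sections 6 and 7. Section 8 concludes.

## 2 Over-relaxed coordinate search

Throughout, $n\ge2$. A *stencil* is given by an orthogonal matrix $U=[u_1,\dots,u_n]$ and has the search directions $\pm u_i$. At a point with gradient $g$ and Hessian $H\succ0$, put
$$h_i=u_i^THu_i,\qquad D=\operatorname{diag}(h_i),\qquad \Gamma=D^{-1/2}U^THUD^{-1/2},$$
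$$\alpha=D^{-1/2}U^Tg,\qquad \nu=\|\alpha\|^2,\qquad \Psi=-\ln\det\Gamma=\sum_i\ln h_i-\ln\det H .$$

The matrix $\Gamma$ has unit diagonal, and $\Gamma=I$ exactly when $U$ is an eigenbasis of $H$. If $\kappa$ is the condition number of $H$, then $0\le\Psi\le n\ln\kappa$, the lower bound being Hadamard's inequality.

The eigenvalues of $\Gamma$ sum to $n$, so any $n-1$ of them have product at most $(n/(n-1))^{n-1}\le e$. They therefore lie in $[e^{-\Psi-1},n]$, and
$$\nu/n\le g^TH^{-1}g=\alpha^T\Gamma^{-1}\alpha\le e^{\Psi+1}\nu .\tag{1}$$

Now let $f(x)=f_*+\frac12(x-x_*)^TH(x-x_*)$, so that $2(f-f_*)=g^TH^{-1}g$. Fix $\omega\in(0,2)$ and write $\gamma=2-\omega$. A *step* draws $i$ uniformly from $\{1,\dots,n\}$, independently of the past, and sets
$$x\leftarrow x-\omega\frac{u_i^Tg}{h_i}u_i,\qquad\text{so that}\qquad \alpha\leftarrow\alpha-\omega\alpha_i\Gamma e_i .\tag{2}$$
It decreases $f$ by $\omega\gamma\alpha_i^2/2$, and for each $i$ it is nonexpansive in the norm $\|w\|_H=(w^THw)^{1/2}$.

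One step maps the second moment $M=\mathbb E\,\alpha\alpha^T$ to
$$\mathcal T(M)=M-\frac\omega n\big(\Gamma M+M\Gamma-\omega\,\Gamma\operatorname{Diag}(M)\,\Gamma\big),\tag{3}$$
where $\operatorname{Diag}(M)$ is the diagonal part of $M$. The map $\mathcal T$ preserves positive semidefiniteness, and on such matrices it does not increase $\operatorname{tr}(\Gamma^{-1}M)$.

## 3 Simplex gradients and self-confirming stencils

Polling along $u_i$ with radius $t$ gives the slope and curvature estimates
$$\frac{f(x+tu_i)-f(x-tu_i)}{2t},\qquad \frac{f(x+tu_i)-2f(x)+f(x-tu_i)}{t^2}.$$
A *complete poll* does this for all $i$. It costs $2n$ evaluations and returns the simplex gradient together with an estimate of $D$. For quadratics both are exact.

Call a stencil *self-confirming* if $\mathcal T(M)=\theta M$ for some scalar $\theta$ and some diagonal $M\succ0$. In such a regime the gradient covariance keeps its shape and is diagonal in $U$. Any fixed weighting of the samples then gives a matrix $\mathbb E\,GG^T$ with eigenbasis $U$, so on average the samples suggest no rotation.

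**Theorem 1.** *Let $f$ be a strictly convex quadratic.*

1. *If $2-2/n<\omega<2$, every self-confirming stencil is an eigenbasis of $H$.*
2. *If $1<\omega<2-2/n$, some $H$ has a self-confirming stencil for which $\Gamma$ has condition number $(1+r)/(1-r)$, where $r=n(\omega-1)/(n-2)$. This number tends to infinity as $\omega\uparrow2-2/n$.*

*Proof.* Put $K=I-\omega\Gamma$. For diagonal $M$, equation (3) reads $KMK=M+n(\mathcal T(M)-M)$.

If the stencil is self-confirming, then $KMK=r^2M$ for some $r\ge0$. Hence $M^{-1/2}KM^{1/2}$ is $r$ times an orthogonal matrix, and every eigenvalue of the symmetric matrix $K$ is $\pm r$. Suppose $\Gamma\ne I$. Then $K$ is not scalar, so both signs occur, and $r<1$ because $K\prec I$. Therefore
$$n|\omega-1|=|\operatorname{tr}K|\le(n-2)r\le n-2,$$
which proves part 1.

For part 2, take $K=r(2\mathbf 1\mathbf 1^T/n-I)$, $U=I$ and $H=\Gamma=(I-K)/\omega$. This matrix is positive definite with unit diagonal. Since $K^2=r^2I$, the choice $M=I$ works. $\square$

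Theorem 1 concerns fixed points only. It does not say that a search escapes from a bad stencil, or how long this takes. We turn to these questions next.

## 4 Adaptive search using simplex gradients

### 4.1 Basic approach

A gradient history with singular value decomposition $U\Sigma V^T$ can be stored as $U\Sigma$ and updated one column at a time [2]. We replace $\Sigma$ by the measured matrix $D^{1/2}$ and append one simplex gradient with a small weight. The new stencil is then an eigenbasis of
$$C=UDU^T+\frac\eta\nu\,gg^T .\tag{4}$$
Between two rotations the search takes a geometrically distributed number of steps.

For $2-2/n<\omega<2$ we use the parameters
$$\sigma=\min\Big\{\frac{\gamma n}2,\,1-\frac{\gamma n}2\Big\},\qquad \mu=\frac\sigma{2n},\qquad \rho=\frac{\sigma^4}{2^{14}n^2},\qquad Z=\frac{8n}{\sigma\rho},$$
$$L=2\ln\frac{64nZ}\mu,\qquad \eta=\frac\mu{4Z(1+L)},\qquad A=\frac2{\mu\eta}.\tag{5}$$
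They depend only on $n$ and $\omega$, and they have not been optimized. For $\omega=2-1/n$ we have $\sigma=1/2$, $1/\rho=O(n^2)$ and $A=O(n^5\ln n)$.

### 4.2 Implementation for quadratic objectives

**Algorithm 1.** Start from $x_0$ with $U=I$ and any poll radius. Repeat the following *cycle*.

1. Perform a complete poll to obtain $D$ and $\nu$. Stop if $\nu=0$.
2. Draw $\tau$ with $\mathbb P(\tau=t)=\rho(1-\rho)^{t-1}$ for $t\ge1$. Take $\tau$ steps (2), measuring each slope by a poll along the chosen direction.
3. Perform a complete poll to obtain the simplex gradient $g$. With $D$ and $\nu$ from Step 1, replace $U$ by the left singular vectors of $\big[\,UD^{1/2},\ \sqrt{\eta/\nu}\;g\,\big]$.

Repeated singular values may be resolved by any measurable rule. A cycle uses $4n+3\tau$ evaluations, which is at most $4/\rho-1$ in expectation.

### 4.3 A safeguarded variant

For other objectives, hats denote measured quantities. Set $\omega=2-1/n$, $T=\lceil\rho^{-1}\ln(8+8An)\rceil$ and $\vartheta=n^{-\beta}$, where $\beta$ is a sufficiently large absolute constant.

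**Algorithm 2.** Start from $x_0$ with $U=I$, $\delta=\vartheta$ and any upper bounds $c_i\ge\partial_i^2f(x_0)$. Polls along $u_i$ use the radius $\delta/\sqrt{c_i}$. Repeat the following cycle.

1. Perform a complete poll. While $\delta^2>\hat\nu$, halve $\delta$ and poll again.
2. If $\hat\nu>\vartheta^2$, choose $i$ maximizing $|\hat\alpha_i|$ and move by $-\operatorname{sign}(\hat\alpha_i)\,\vartheta u_i/\sqrt{n\hat h_i}$. Set $c_j=\hat h_j$ for all $j$ and end the cycle.
3. Otherwise draw $\tau$, and end the cycle if $\tau>T$. If $\tau\le T$, carry out Steps 2 and 3 of Algorithm 1 with this $\tau$ and the measured quantities, rejecting every step that does not decrease $f$. Set the $c_i$ to the squared singular values.

## 5 Convergence analysis

We state the results here and prove them in the next two sections.

**Theorem 2.** *Let $f$ be a strictly convex quadratic with condition number $\kappa$. Let $2-2/n<\omega<2$ and $0<\varepsilon<1$. From any $x_0$, Algorithm 1 with the parameters (5) reaches $f(x)-f_*\le\varepsilon(f(x_0)-f_*)$ after at most*
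$$\frac8\rho\Big(An(1+\ln\kappa)+\ln\frac n\varepsilon+2\Big)$$
*evaluations in expectation. For $\omega=2-1/n$ this is $O\big(n^8\ln n\,(1+\ln\kappa)+n^2\ln(1/\varepsilon)\big)$.*

Conditioning thus enters only through an additive cost of learning. The cost per digit of accuracy does not depend on $H$.

We call $f$ *self-concordant* if it is $C^3$ on an open convex domain, tends to infinity at the boundary, has positive definite Hessian, and satisfies $|\nabla^3f(x)[w,w,w]|\le2\|w\|_{\nabla^2f(x)}^3$.

**Theorem 3.** *Let $f$ be self-concordant and attain its minimum $f_*$. Let $\kappa_0$ be the condition number of $\nabla^2f(x_0)$, and let $0<\varepsilon\le1/4$. Algorithm 2 is monotone and evaluates $f$ only inside its domain. It reaches $f(x)-f_*\le\varepsilon$ after at most*
$$n^{O(1)}\big(1+\ln\kappa_0+f(x_0)-f_*\big)+O\big(n^2\ln(1/\varepsilon)\big)$$
*evaluations in expectation. All implied constants are absolute.*

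**Corollary 1.** *Let $f$ be a convex quadratic on a bounded box $\Omega$ with nonempty interior. Let $\Delta\ge\max_\Omega f-\min_\Omega f$ be a known positive number, and let $0<\varepsilon\le1/2$. Algorithm 2, applied to a sequence of logarithmic barrier problems, finds $x$ with $f(x)-\min_\Omega f\le\varepsilon\Delta$ with probability at least $1/2$. It uses $n^{O(1)}\ln^3(1/\varepsilon)$ evaluations, all at feasible points.*

The corollary needs neither strict convexity nor any assumption on the active bounds. The last result shows what goes wrong without enough overshoot.

**Proposition 1.** *Consider Algorithm 1 with arbitrary $\rho\in(0,1)$.*

1. *Let $n=2$, $\omega=1$ and $\eta>0$. For every $\kappa>1$ there is a quadratic problem of condition number $\kappa$ on which relative accuracy $\varepsilon$ takes at least $\frac{\kappa-1}4\ln\frac1\varepsilon$ steps.*
2. *Let $0<\omega<2-2/n$. There are quadratic problems, with $\Gamma$ arbitrarily ill-conditioned, on which the first rotation increases $\Psi$ in expectation for all sufficiently small $\eta>0$.*

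## 6 Proof of Theorem 2

Consider one cycle, conditionally on its initial state. Write $\alpha^{(t)}$ for the scaled gradient after $t$ steps, let $\nu=\|\alpha^{(0)}\|^2$, and define
$$z=\frac{\|\alpha^{(\tau)}\|^2}{\nu},\qquad q=\frac{\alpha^{(\tau)T}\Gamma\alpha^{(\tau)}}{\nu}\le nz .$$
The rotation lowers $\Psi$ by roughly $\eta(q-z)$. We show that this is positive on average unless $z$ is small, in which case the search itself has made progress.

### 6.1 The gradient covariance

**Lemma 1.** $\mathbb E\,q\ge(1+\mu)\,\mathbb E\,z-\mu/8$.

*Proof.* Put
$$M_1=\mathcal T(\alpha^{(0)}\alpha^{(0)T}),\qquad M=\mathbb E\,\alpha^{(\tau)}\alpha^{(\tau)T}=\rho\sum_{t\ge0}(1-\rho)^t\,\mathcal T^t(M_1).$$
Write $W=\operatorname{Diag}(M)$, $m=\operatorname{tr}M$ and $m'=\operatorname{tr}M_1$. Since $M=\rho M_1+(1-\rho)\mathcal T(M)$, equation (3) gives
$$\Gamma M+M\Gamma-\omega\Gamma W\Gamma=\lambda(M_1-M),\qquad \lambda=\frac{n\rho}{\omega(1-\rho)}\le\frac32n\rho .\tag{6}$$
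In particular $\lambda n\le\sigma^2/32$. We claim that
$$\operatorname{tr}(\Gamma M)\ge(1+\mu)m-128\lambda m'/\sigma^3 .\tag{7}$$

This implies the lemma. Indeed, $\|\Gamma e_i\|^2\le n$ and (3) give $m'\le5\nu$, and (5) gives $640\lambda/\sigma^3\le\mu/8$.

To prove (7) we may assume $M\succ0$, by replacing $M_1$ with $M_1+\epsilon I$ and letting $\epsilon\downarrow0$. Let $v_a$ be orthonormal eigenvectors of $\Gamma$ with eigenvalues $p_a$, and put $m_a=v_a^TMv_a$ and $w_a=v_a^TWv_a$. Because $\Gamma$ has unit diagonal,
$$\sum_am_a=\sum_aw_a=\sum_ap_aw_a=m .\tag{8}$$

*Step 1: $M$ is close to $\frac\omega2\Gamma W$.* Multiply (6) by $M^{-1}$ and take the trace. This gives $\omega\operatorname{tr}(M^{-1}\Gamma W\Gamma)\le(2+\lambda)n$. The matrix $R=M^{-1/2}(\omega\Gamma W-2M)W^{-1/2}$ therefore satisfies
$$\|R\|_F^2=\omega^2\operatorname{tr}(M^{-1}\Gamma W\Gamma)-4\omega n+4n\le2(\gamma+\lambda)n .\tag{9}$$
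We have $\omega p_aw_a-2m_a=(M^{1/2}v_a)^TR\,(W^{1/2}v_a)$. Hence
$$2m_a\le\omega p_aw_a+\|R\|_F\sqrt{m_aw_a}\le2p_aw_a+m_a+\tfrac14\|R\|_F^2\,w_a ,$$
and so
$$m_a\le\big(2p_a+(\gamma+\lambda)n/2\big)\,w_a .\tag{10}$$

*Step 2: $W$ has mass on the small eigenvalues.* Let $r=\sigma^2/64$, $S=\{a:p_a\le r\}$ and $w_S=\sum_{a\in S}w_a$. In the basis $v_a$, the diagonal entries of (6) are
$$(2p_a+\lambda)m_a=\omega p_a^2w_a+\lambda\,v_a^TM_1v_a .$$
Divide by $2p_a$, sum over $a\notin S$ and use (8). The result is $\sum_{a\notin S}m_a\le\omega m/2+\lambda m'/(2r)$, that is,
$$\sum_{a\in S}m_a\ge\frac{\gamma m}2-\frac{\lambda m'}{2r}.$$
By (10), the left side is at most $bw_S$, where $b=\gamma n/2+\lambda n/2+2r$. Since $b\ge\sigma$ and $b-\gamma n/2\le3\sigma^2/64$, we obtain
$$w_S\ge\Big(1-\frac{3\sigma}{64}\Big)\frac mn-\frac{32\lambda m'}{\sigma^3}.\tag{11}$$

*Step 3: this mass forces a spread of eigenvalues.* Let $\bar p=n/(n-1)\in(1,2]$. Then $\sum_a(p_a-\bar p)^2w_a\ge\bar p^2(1-2r)w_S$. Expand the square using (8) and insert (11). Because $2\bar p-\bar p^2+\bar p^2/n=\bar p$ and $2r+3\sigma/64\le\sigma/16$, this yields
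$$\sum_ap_a^2w_a\ge\bar p\,m-\frac{\sigma m}{4n}-\frac{128\lambda m'}{\sigma^3}.$$

Finally, the trace of (6) gives $\operatorname{tr}(\Gamma M)\ge\frac\omega2\sum_ap_a^2w_a-\frac\lambda2m$. The threshold enters here:
$$\frac{\omega\bar p}2=1+\frac{1-\gamma n/2}{n-1}\ge1+\frac\sigma n .$$
Together with $\omega\le2$ and $\lambda/2\le\sigma/(4n)$, this proves (7). $\square$

Inequality (9) takes the place of the isotropy assumption in [7]. For $\omega$ close to $2$, it says that the gradient covariance maps each $u_i$ approximately to a multiple of $Hu_i$, with the error measured in the norm of the inverse covariance.

### 6.2 The effect of a rotation

Define the potential $\Phi=A\Psi+\ln\nu$. For $C,H\succ0$, let
$$\mathcal B(C,H)=\operatorname{tr}(C^{-1}H)-n-\ln\det(C^{-1}H).$$

**Lemma 2.** *Let the stencil be an eigenbasis of $C\succ0$, with eigenvalues $c_i$. At a point with gradient $g$ and Hessian $H$,*
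$$h_i\le c_i\operatorname{tr}(C^{-1}H),\qquad \Psi\le\mathcal B(C,H),\qquad \Phi\le A\,\mathcal B(C,H)+\ln(g^TC^{-1}g)+\frac1A .$$

*Proof.* Put $r_i=h_i/c_i$. Then $\sum_ir_i=\operatorname{tr}(C^{-1}H)$ and $\Psi=\sum_i\ln r_i-\ln\det(C^{-1}H)$. The first two claims follow, using $\ln r\le r-1$.

Let $r_j$ be the smallest $r_i$. Then $\nu\le g^TC^{-1}g/r_j$. The tangent to the logarithm at $1-1/A$ gives
$$(A-1)\ln r_j\le A(r_j-1)+1/A .$$
Adding $A\ln r_i\le A(r_i-1)$ for $i\ne j$ proves the third claim. $\square$

For the matrix (4), the Sherman–Morrison formula gives
$$\operatorname{tr}(C^{-1}H)=n-\frac{\eta q}{1+\eta z},\qquad \mathcal B(C,H)=\Psi+\ln(1+\eta z)-\frac{\eta q}{1+\eta z},\qquad g^TC^{-1}g\le z\nu ,\tag{12}$$
where $\Psi$ and $\nu$ refer to the start of the cycle. Apply Lemma 2 with $\ln z\le z-1$, $\ln(1+\eta z)\le\eta z$ and $A\eta=2/\mu$. A cycle then increases $\Phi$ by at most
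$$X=z-1+\frac2\mu\Big(z-\frac q{1+\eta z}\Big)+\frac1A .\tag{13}$$

### 6.3 Drift of the potential

**Lemma 3.** $X\ge-1-An$ *and* $\mathbb E\,X\le-1/2$.

*Proof.* The first bound follows from $q/(1+\eta z)\le n/\eta$.

For the second we need a tail bound on $z$. Let $d_t$ be the displacement after $t$ steps, and let $i_t$ be the index used in step $t$. The vector $a_i=u_i/\sqrt{h_i}$ has unit $H$-norm. A step along it changes the component $s=a_i^THd_{t-1}$ into $(1-\omega)s-\omega\alpha_i^{(0)}$ and leaves the $H$-orthogonal part unchanged. Maximizing the change in the square over $s$ gives
$$\|d_t\|_H^2\le\|d_{t-1}\|_H^2+\frac\omega\gamma\big(\alpha^{(0)}_{i_t}\big)^2 .\tag{14}$$

Also $\|\alpha^{(t)}-\alpha^{(0)}\|^2\le n\|d_t\|_H^2$ and $\omega/\gamma\le n/\sigma$. Put $V_t=(\alpha^{(0)}_{i_t})^2/\nu$ and $\xi=\frac{n\rho}4\sum_{t\le\tau}V_t$. Then
$$z\le2+\frac{2n^2}\sigma\sum_{t\le\tau}V_t\le Z(1+\xi).$$

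The $V_t$ are independent of each other and of $\tau$, lie in $[0,1]$ and have mean $1/n$. Thus $\mathbb E\,e^{n\rho V_t/4}\le1+\rho/2$, and
$$\mathbb E\,e^\xi\le\mathbb E\,(1+\rho/2)^\tau=\frac{2+\rho}{1+\rho}\le2 .$$

By (5), the event $\eta z>\mu/4$ implies $\xi>L$, and then $1+\xi\le2e^{\xi/2}\le2e^{\xi-L/2}$. Consequently
$$\mathbb E\big[q\,\mathbf 1_{\{\eta z>\mu/4\}}\big]\le4nZe^{-L/2}=\mu/16 .$$
Combining this with Lemma 1,
$$\mathbb E\,\frac q{1+\eta z}\ge\Big(1-\frac\mu4\Big)\mathbb E\,q-\frac\mu{16}\ge\Big(1+\frac\mu2\Big)\mathbb E\,z-\frac{3\mu}{16}.$$
The terms in $\mathbb E\,z$ now cancel in (13), leaving $\mathbb E\,X\le-1+3/8+1/A\le-1/2$. $\square$

To finish the proof of Theorem 2, let $N$ be the number of cycles needed. Let $S_k$ be the sum of the variables (13) over the first $k$ cycles, and put $\Delta_0=f(x_0)-f_*$.

By (1), the initial potential is at most $An\ln\kappa+\ln(2n\Delta_0)$. After $k<N$ cycles, (1) also gives $\Phi\ge\Psi+\ln\nu>\ln(2\varepsilon\Delta_0)-1$. Using the lower bound on $X$ for the last cycle, we have for every $k$
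$$S_{\min(k,N)}\ge-\big(An(1+\ln\kappa)+\ln(n/\varepsilon)+2\big).$$

Lemma 3 gives $\mathbb E\,S_{\min(k,N)}\le-\frac12\mathbb E\min(k,N)$. Letting $k\to\infty$,
$$\mathbb E\,N\le2\big(An(1+\ln\kappa)+\ln(n/\varepsilon)+2\big).$$
Each cycle has conditional expected cost at most $4/\rho-1$, and one more evaluation is needed at $x_0$. The theorem follows. $\square$

## 7 Proofs of the remaining results

### 7.1 Self-concordant objectives

We use two standard facts [14, Section 4.1]. Let $g$ and $H$ be the gradient and Hessian at $x$.

- **(F1)** If $\|w\|_H\le1/2$, then $x+w$ is in the domain and $(1-\|w\|_H)^2H\preceq\nabla^2f(x+w)\preceq(1-\|w\|_H)^{-2}H$. By integration, the quadratic Taylor model at $x$ has error $O(\|w\|_H^3)$ in value and $O(\|w\|_H^2)$ in gradient, the latter in the dual norm.
- **(F2)** If $g^TH^{-1}g\le1/4$, then $f(x)-f_*\le g^TH^{-1}g$.

*Proof of Theorem 3.* The letter $P$ denotes a bound of the form $n^{O(1)}$ that is independent of $\beta$ and may change between occurrences. The quantities $A$, $T$ and $1/\gamma$ are of this form. We choose $\beta$ last, so that each expression $P\sqrt\vartheta$ below is as small as required.

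Unhatted quantities refer to the true derivatives at the start of a cycle. We verify along the way that $h_i\le2nc_i$ holds there. Every poll displacement then has $H$-norm at most $\sqrt{2n}\,\delta$, and (F1) keeps all evaluations in the domain.

*Step 1 of the cycle.* By (F1),
$$|\hat h_i/h_i-1|\le P\delta,\qquad |\hat\alpha_i-\alpha_i|\le P\delta\,(\delta+|\alpha_i|).$$
The loop therefore ends no later than when $\delta\le\sqrt\nu/2$. When it ends, $\delta\le2\sqrt\nu$ and $|\hat\nu/\nu-1|\le P\vartheta$.

We use the potential
$$\tilde\Phi=A\Psi+\ln\min(\nu,1)+B(f-f_*),\qquad B=\frac{4n}{\vartheta^2}\Big(2+\ln\frac2{\vartheta^2}\Big).$$

*Cycles with $\hat\nu>\vartheta^2$.* Put $t=\vartheta/\sqrt n$. The selected index has $|\alpha_i|\ge0.9t$, and its sign is measured correctly. The step has $H$-norm $t(1\pm P\vartheta)$, so by (F1) it decreases $f$ by at least $t^2/4$.

The Hessian changes by a factor $1\pm P\vartheta$ in the semidefinite order. Hence $A\Psi$ increases by at most $1$, and the bound on $h_i/c_i$ persists. Since $\nu\ge\vartheta^2/2$, the term $\ln\min(\nu,1)$ increases by at most $\ln(2/\vartheta^2)$. In total, $\tilde\Phi$ decreases by at least $1$.

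*Cycles with $\hat\nu\le\vartheta^2$ and $\tau\le T$.* Put $\ell=\sqrt\nu\le2\vartheta$. We compare the actual run with an ideal cycle of Algorithm 1 on the Taylor model, using the same $\tau$ and the same indices. The symbols $z$, $C$ and $X$ refer to the ideal run. By (14), it stays within $H$-distance $P\ell$ of its start, and $z\le P$.

Suppose the actual iterate is within distance $\ell$ of the ideal one. By (F1) and $\delta\le2\ell$, the proposed step differs by at most $P\ell^2$ from the model step at the same point. If $s$ is the scaled model slope there, the model step decreases the model by $\omega\gamma s^2/2$. The proposed step can therefore be rejected only if $s^2\le P\ell^3$.

In either case the actual move differs from the model step by at most $P\ell^{3/2}\le P\sqrt\vartheta\,\ell$. Model steps are nonexpansive. By induction over the at most $T$ steps, the two runs stay within distance $P\sqrt\vartheta\,\ell\le\ell$ of each other.

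After multiplication by $D^{-1/2}U^T$, both the final gradient and the final simplex gradient are thus within $P\sqrt\vartheta\,\ell$ of the ideal $\alpha^{(\tau)}$. Since $C\succeq UDU^T$, the measured version of (4) lies between $(1\pm P\sqrt\vartheta)C$. The final Hessian lies between $(1\pm P\vartheta)H$.

Lemma 2 and (12) now show that $h_i\le2nc_i$ holds again and that $\Psi$ increases by at most $\ln(1+\eta z)+1=O(\ln n)$. They also show that $\Phi$ increases by at most $X+P\sqrt\vartheta\le X+1/8$. The same bound holds for $\tilde\Phi$, because $\nu\le1$ at the start and $f$ does not increase.

*Cycles with $\hat\nu\le\vartheta^2$ and $\tau>T$.* Here $\tilde\Phi$ is unchanged, and $0\le X+1+An$ by Lemma 3. Given $\hat\nu\le\vartheta^2$, this case has probability at most $1/(8+8An)$.

*Counting cycles.* We have shown that every increment of $\tilde\Phi$ is bounded above by a variable that is at least $-1-An$ and has conditional mean at most $-1/4$. While $f-f_*>\varepsilon$, (F2) and (1) give
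$$\nu>\varepsilon e^{-\Psi-1},\tag{15}$$
and hence $\tilde\Phi>\ln\varepsilon-1$. The stopping argument of Section 6.3 yields
$$\mathbb E\,N\le4\big(An(1+\ln\kappa_0)+B(f(x_0)-f_*)+\ln(1/\varepsilon)+2\big).$$

*Counting evaluations.* Apart from the halvings of $\delta$, a cycle has expected cost $O(n^2)$. During the first $N$ cycles, $\Psi\le n\ln\kappa_0+O(N\ln n)$. By (15), there are therefore $O(\ln(1/\varepsilon)+n\ln\kappa_0+N\ln n)$ halvings, each costing $2n$ evaluations. Since $A$ and $B$ are $n^{O(1)}$, the bound follows. $\square$

### 7.2 Bound constraints

*Proof of Corollary 1.* Rescale so that $\Omega=[-1,1]^n$, and let $x_*$ minimize $f$ on $\Omega$. The functions
$$F_j(x)=2^jf(x)/\Delta-\sum_i\ln(1-x_i^2)$$
are self-concordant. Call $x$ *$j$-good* if $F_j(x)\le\min F_j+1$. The origin is $0$-good.

Let $x$ be $j$-good. Moving to $(x+x_*)/2$ at least halves $f-f(x_*)$ and raises the barrier by at most $2n\ln2$. Therefore
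$$2^j\big(f(x)-f(x_*)\big)/\Delta\le3n+2 .\tag{16}$$
It follows that $F_{j+1}(x)-\min F_{j+1}\le3n+3$.

Moving instead to $(1-2^{-j})x$ raises the first term of $F_j$ by at most $1$. It raises no barrier term, and it leaves each of them at most $j\ln2$. Hence $1-x_i^2\ge e^{-2}2^{-j}$ for all $i$. Since also $\partial_i^2f\le2\Delta$, we get
$$2I\preceq\nabla^2F_{j+1}(x)\preceq O(n4^j)\,I .$$
This supplies the initial values $c_i$. By Theorem 3, Algorithm 2 started at $x$ finds a $(j+1)$-good point in $n^{O(1)}(j+1)$ expected evaluations.

Let $J=\lceil\log_2((3n+2)/\varepsilon)\rceil$, and run each stage $j=0,\dots,J-1$ for $2J$ times this bound. By monotonicity and Markov's inequality, all stages succeed with probability at least $1/2$. The final point is then accurate enough by (16), and the total cost is $n^{O(1)}J^3$. $\square$

### 7.3 Insufficient overshoot

*Proof of Proposition 1.* For part 1, let $H$ have unit diagonal and off-diagonal entries $-r$, where $r=(\kappa-1)/(\kappa+1)$. Start with the gradient along $e_1$.

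By (2), each step either does nothing or moves the gradient to the other axis and multiplies its length by $r$. The matrix (4) is then diagonal with distinct entries, so the search directions never change. Each step multiplies $f-f_*$ by at least $r^2$, and $\ln(1/r)\le2/(\kappa-1)$. This gives the bound.

For part 2, put $\Pi=\mathbf 1\mathbf 1^T/n$ and
$$\Gamma=\epsilon\Pi+\frac{n-\epsilon}{n-1}(I-\Pi).$$
Take $U=I$, $\alpha^{(0)}=\mathbf 1/\sqrt n$ and $H=D^{1/2}\Gamma D^{1/2}$, where $D$ has distinct diagonal entries. By symmetry, the second moment $M_t$ after $t$ steps has constant diagonal.

At $\epsilon=0$, recursion (3) keeps $\operatorname{tr}(\Pi M_t)=1$. With $\bar p=n/(n-1)$, the numbers $s_t=\operatorname{tr}M_t-1$ satisfy
$$s_0=0,\qquad s_{t+1}=\Big(1-\frac{\omega\gamma\bar p}n\Big)s_t+\frac{\omega^2\bar p}n .$$
The multiplier lies in $[0,1)$, so $s_t\le\omega/\gamma$. Since $\gamma>2/n$,
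$$\operatorname{tr}(\Gamma M_t)-\operatorname{tr}M_t=\frac{s_t}{n-1}-1\le\frac\omega{\gamma(n-1)}-1<0 .$$
By (14) and dominated convergence, $\mathbb E(q-z)<0$ for all small $\epsilon>0$.

Fix such an $\epsilon$. Then $z$ is bounded, by monotonicity and (1). As the entries of $D$ are distinct, the ratios in Lemma 2 satisfy $r_i=1+O(\eta)$. The new value of $\Psi$ is therefore $\mathcal B(C,H)+O(\eta^2)$. By (12), the expected change of $\Psi$ is $\eta\,\mathbb E(z-q)+O(\eta^2)$, which is positive for small $\eta$. $\square$

## 8 Conclusion

The gradients collected by a descent method are biased by the stencil that produced them, and the bias can hide the curvature completely. For randomized coordinate search on quadratics, relaxation beyond $2-2/n$ removes all spurious self-confirming stencils. The same threshold yields a monotone gradient-informed method whose cost is logarithmic in the condition number, with no assumption on how the samples are distributed. The guarantee extends to self-concordant objectives and to bound-constrained convex quadratics.

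The powers of $n$ in our bounds are large, and we make no claim of practical efficiency. Below the threshold we prove slow convergence only for exact line search in the plane; the other negative results concern fixed points or a single rotation. It remains open whether comparable bounds hold with noisy values, with a deterministic poll order, or without resetting the singular values.
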